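# The angles at which a symmetric matrix can be diagonalized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call $\alpha$ admissible for a real symmetric $n\times n$ matrix $A$ if $A=SDS^T$, where $D$ is real diagonal and the columns of $S$ form a basis of unit vectors with mutual inner products $\alpha$. We study the set of all admissible $\alpha$. We find the largest interval that is admissible for all matrices whose nonzero eigenvalues of equal sign are separated by a given ratio. We also show that any $n-2$ or fewer nonzero values in $(\frac{-1}{n-1},1)$, together with $0$, form the admissible set of some matrix. For the Gaussian orthogonal ensemble (GOE) and for nonsingular standard real Wishart matrices, the probability that $\alpha$ is admissible is an explicit product, for every $n$ and $\alpha$. For the GOE, the admissible set is an interval with probability $1-O(1/n)$. Its endpoints, multiplied by $n^{3/2}$, converge in law to $(-\xi,\xi)$ for a single Rayleigh variable $\xi$.

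## 1. Introduction

By the spectral theorem, a real symmetric matrix is a linear combination of the projections onto the vectors of an orthonormal basis. Sadeghi and Rivaz [12, 13] replaced that basis by an equiangular one. Let $n\ge2$, $e=[1,\ldots,1]^T$ and $\alpha\in J=(\frac{-1}{n-1},1)$, and put
$$G_\alpha=(1-\alpha)I+\alpha ee^T,\qquad \mathrm{EM}^n_\alpha=\{S\in\mathbb R^{n\times n}:S^TS=G_\alpha\}.$$
They showed that a symmetric matrix with distinct eigenvalues has a factorization $SDS^T$ with $S\in \mathrm{EM}^n_\alpha$ for $\alpha$ in an unspecified neighborhood of zero [12, Theorem 3.5].

We ask at which angles a matrix, and in particular a typical matrix, can be diagonalized in this way. The object of study is the *admissible set*
$$\mathcal A(A)=\{\alpha\in J:\ A=SDS^T\text{ for some }S\in \mathrm{EM}^n_\alpha\text{ and some real diagonal }D\}.$$
The main results are Theorems 3.1, 3.2 and 4.3. For a GOE matrix they give
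$$\mathbb P\big(\alpha\in\mathcal A(A)\big)=\frac{(1-\alpha)^{n(n-1)/2}\prod_{k=1}^{n-1}(1+k\alpha)}{(1-\alpha^2)^{(n-1)(n+2)/4}\sqrt{1+(n-1)\alpha^2}},$$
together with the limit law of the whole set $\mathcal A(A)$. The limit law does not follow from this formula alone, because $\mathcal A(A)$ need not be an interval. That it is an interval is assumed in the proof of [13, Lemma 3.12]. We show that this fails on an open set of matrices for each $n\ge3$, but holds for the GOE with probability $1-O(1/n)$.

Finding $D$ is a multiplicative inverse eigenvalue problem. Solvability conditions for such problems go back to Hadeler [6] and de Oliveira [9], and Rojo and Soto [11] reduce a particular one to finding the zeros of a polynomial. Our Lemma 2.1 adapts the test of Souroujon and Stoyanov for real-rooted antiderivatives [14]; see also [10]. Integrating over the coefficients of a polynomial instead of its zeros is a device from Anderson's proof of the Selberg integral [1]. An earlier exact probability of real-rootedness is Edelman's, for real Gaussian matrices without symmetry [3]. Section 4 uses the Kac–Rice method [2] and an identity from the work of Feng, Tian and Wei on small GOE gaps [4]. We know of no earlier treatment of $\mathcal A(A)$ for random matrices.

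All matrices below are real, and $A$ is always symmetric. A monic polynomial $\sum_{k=0}^n(-1)^k\sigma_kx^{n-k}$ is identified with the point $(\sigma_1,\ldots,\sigma_n)\in\mathbb R^n$. The real-rooted ones form a closed set $\Omega$, each boundary point of which has a repeated zero. We write $\chi_A$ for the characteristic polynomial of $A$ and $\sigma_k(A)$ for its coordinates. Put
$$c=\frac{\alpha}{1-\alpha}\in\Big(-\frac1n,\infty\Big),\qquad \delta_k=(1-\alpha)^{k-1}\big(1+(k-1)\alpha\big)=\frac{1+ck}{(1+c)^k}.$$
We call $c$ admissible when the corresponding $\alpha$ is. Finally, let $\Theta=n-x\frac{d}{dx}$, so that $\Theta x^{n-k}=kx^{n-k}$.

Section 2 treats individual matrices, Section 3 computes the probabilities, and Section 4 describes the whole admissible set of a GOE matrix. We begin by restating two observations from [12].

**Lemma 1.1.** *Let $\alpha\in J$.*

1. *For a real diagonal $D$, there is $S\in \mathrm{EM}^n_\alpha$ with $A=SDS^T$ if and only if $\sigma_k(A)=\delta_k\sigma_k(D)$ for all $k$. Hence $\alpha\in\mathcal A(A)$ if and only if $(I+c\Theta)^{-1}\chi_A\in\Omega$, and the zeros of this polynomial are then the diagonal entries of $(1-\alpha)D$. Also $(I+c\Theta)\Omega\subseteq\Omega$.*
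2. *If $A$ is nonsingular, then $\alpha\in\mathcal A(A)$ if and only if $\alpha'\in\mathcal A(A^{-1})$, where $\alpha'=\frac{-\alpha}{1+(n-2)\alpha}$.*

*Proof.* The matrix $SDS^T$ is similar to $DG_\alpha$, and each principal $k\times k$ minor of $G_\alpha$ equals $\delta_k$. So $\sigma_k(SDS^T)=\delta_k\sigma_k(D)=(1+ck)\,\sigma_k((1-\alpha)D)$. Since $SDS^T$ is symmetric, this also gives $(I+c\Theta)\Omega\subseteq\Omega$. Conversely, if $A$ has these coefficients, then $A=QG_\alpha^{1/2}DG_\alpha^{1/2}Q^T$ for an orthogonal $Q$, and we take $S=QG_\alpha^{1/2}$.

For the second part, $\alpha\mapsto\alpha'$ is a decreasing involution of $J$, and $G_\alpha^{-1}=\beta G_{\alpha'}$ with $\beta>0$. Thus $\beta^{-1/2}S^{-T}\in \mathrm{EM}^n_{\alpha'}$, and it suffices to invert $A=SDS^T$. ∎

In particular, $D$ is unique up to the order of its entries, and admissibility is a closed condition on the pair $(A,\alpha)$, $\alpha\in J$.

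## 2. The admissible set of a given matrix

We first give a test for acute angles. Obtuse angles reduce to it by Lemma 1.1(2).

**Lemma 2.1.** *Let $A$ be nonsingular with distinct eigenvalues, let $0<\alpha<1$, and put $\gamma=1/c$. Let $t_1<\cdots<t_p$ be the positive zeros of $P(u)=\det(I-uA)$, and let $F(t)=\int_0^tu^{\gamma-1}P(u)\,du$. Then $\alpha\in\mathcal A(A)$ if and only if*
$$(-1)^{j-1}F(t_j)\ge0,\qquad j=1,\ldots,p,\tag{2.1}$$
*and the corresponding inequalities hold for $-A$.*

*Proof.* By Lemma 1.1, $\alpha$ is admissible exactly when $Q(t)=\sum_k(-1)^k\sigma_k(A)t^k/(1+ck)$ has $n$ real zeros. Here $Q(0)=1$, and $Q(t)=\gamma t^{-\gamma}F(t)$ for $t>0$.

The function $F$ is positive on $(0,t_1]$. On each of the $p$ intervals $[t_j,t_{j+1}]$, where $t_{p+1}=\infty$, the function $(-1)^jF$ is strictly increasing, and on the last one it tends to infinity. A zero of $F$ at some $t_j$ is double and lies in two of these intervals. So $Q$ has at most $p$ positive zeros, counted with multiplicity, with equality exactly when (2.1) holds. The same argument for $-A$ treats the at most $n-p$ negative zeros. ∎

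For $\rho>1$, call $A$ *$\rho$-separated* if, for any two nonzero eigenvalues of the same sign (listed with multiplicity), the larger modulus is at least $\rho$ times the smaller. The least such ratio is the logarithmic mesh of [7]. The next theorem makes the neighborhood in [12, Theorem 3.5] explicit and sharp.

**Theorem 2.2.** *Let $\rho>1$ and $P_*(u)=\prod_{i=0}^{n-1}(1-u\rho^{-i})$. The function $H(\gamma)=\int_0^\rho u^{\gamma-1}P_*(u)\,du$ has a unique positive zero $\gamma_*$. Put $\alpha_*=1/(1+\gamma_*)$. Then every $\rho$-separated $A$ satisfies*
$$\mathcal A(A)\supseteq[\alpha_*',\alpha_*],$$
*with equality for $A=\mathrm{diag}(1,\rho^{-1},\ldots,\rho^{1-n})$.*

*Proof.* Since $P_*(u)\log u\le0$ on $(0,\rho)$, we have $H'<0$. Moreover $H(\gamma)\to+\infty$ as $\gamma\to0$, and $H(\gamma)\to-\infty$ as $\gamma\to\infty$. So $\gamma_*$ exists and is unique, and $0<\alpha\le\alpha_*$ is equivalent to $H(\gamma)\le0$.

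Take such an $\alpha$, and let $A$ be nonsingular. Put $t_0=0$ and $V_j=\int_{t_{j-1}}^{t_j}u^{\gamma-1}|P(u)|\,du$. Then
$$(-1)^{j-1}F(t_j)=V_j-V_{j-1}+\cdots\pm V_1,$$
so (2.1) follows if $V_j\le V_{j+1}$ for $1\le j<p$.

Scale $A$ so that $t_j=1$. Then $t_{j+i}\ge\rho^i$, where we set $t_l=\infty$ for $l>p$. On $(t_{j-1},\rho)$ we have $|P|=w|P_*|$, with
$$w(u)=\prod_{1\le i<j}\Big(\frac u{t_i}-1\Big)\ \prod_{\lambda<0}(1+|\lambda|u)\ \prod_{i=1}^{n-1}\frac{1-u/t_{j+i}}{1-u/\rho^i},$$
where $\lambda$ runs over the negative eigenvalues. Every factor is positive and nondecreasing. Therefore
$$V_j\le w(1)\int_0^1u^{\gamma-1}|P_*|\,du\le w(1)\int_1^\rho u^{\gamma-1}|P_*|\,du\le V_{j+1}.$$
The matrices $-A$ and $\pm A^{-1}$ are also $\rho$-separated, so Lemmas 2.1 and 1.1 give the inclusion. For singular $A$, replace the zero eigenvalues by $\varepsilon,\varepsilon/\rho,\ldots$ and let $\varepsilon\to0$.

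For the stated diagonal matrix, $P=P_*$, and (2.1) with $j=2$ reads $H(\gamma)\le0$. So no $\alpha>\alpha_*$ is admissible. Its inverse has the same spectrum up to scale, so no $\alpha<\alpha_*'$ is admissible either. ∎

**Example 2.3.** For $A=\mathrm{diag}(1,2,3)$, the conditions (2.1) with $j=2,3$ become $\gamma^2+\gamma\ge24$ and $\gamma^2-2\gamma+3\ge0$. So a positive $\alpha$ is admissible exactly when $\alpha\le2/(1+\sqrt{97})=0.18435\ldots$, in agreement with the numerical value in [12, Example 3.8]. Theorem 2.2 with $\rho=3/2$ gives $\alpha_*=2/(\sqrt{153}-1)=0.1759\ldots$ ◊

Repeated eigenvalues lead to quite different sets.

**Theorem 2.4.**

1. *If $A$ has a nonzero eigenvalue of multiplicity $\ell\ge2$, then $\mathcal A(A)$ has at most $n-\ell$ nonzero elements.*
2. *For every $E\subset J\setminus\{0\}$ with at most $n-2$ elements, there is a positive definite $n\times n$ matrix $A$ with $\mathcal A(A)=\{0\}\cup E$.*

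*Proof.* (1) Scale the eigenvalue to $1$, and let $A=SDS^T$ with $S\in\mathrm{EM}^n_\alpha$. The matrix $DG_\alpha=(1-\alpha)D+\alpha Dee^T$ is similar to $A$, so it fixes a subspace of dimension $\ell\geq 2$. This subspace contains a vector $z\ne0$ with $e^Tz=0$, and then $(1-\alpha)Dz=z$. By Lemma 1.1, every admissible $c$ is therefore a zero of
$$\big((I+c\Theta)^{-1}\chi_A\big)(1)=\sum_{k=0}^n\frac{(-1)^k\sigma_k(A)}{1+ck}.$$
This rational function tends to $1$ at infinity and has a numerator of degree at most $n$. Its Taylor coefficients at $c=0$ are $(-1)^j(\Theta^j\chi_A)(1)$, which vanish for $j<\ell$. So it has at most $n-\ell$ nonzero zeros.

(2) Let $c_1,\ldots,c_k$ correspond to the elements of $E$, and put $T=\prod_i(I+c_i\Theta)$. By Lemma 1.1, $T(x-1)^n$ is real-rooted. All its coordinates $\sigma_j$ are positive, so it equals $\chi_A$ for a positive definite $A$. The factors of $T$ commute and preserve $\Omega$, so each $c_i$ is admissible. The eigenvalue $1$ has multiplicity at least $n-k\ge2$, so by (1) no other nonzero value is admissible. ∎

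**Example 2.5.** For $n=4$ and $E=\{\frac13,\frac12\}$ the construction gives
$$A=\mathrm{diag}(1,1,5-\sqrt{10},5+\sqrt{10}),\qquad\mathcal A(A)=\{0,\tfrac13,\tfrac12\}.$$
The diagonal factors are $\frac32\mathrm{diag}(1,1,1,5)$ for $\alpha=\frac13$ and $\mathrm{diag}(2,2,2,6)$ for $\alpha=\frac12$. Thus Lemma 3.12 of [12, 13], which excludes such factorizations, needs the exceptions allowed by Theorem 2.4. ◊

**Corollary 2.6.** *On a nonempty open set of symmetric $n\times n$ matrices, $\mathcal A(A)$ has at least $n-1$ connected components.*

*Proof.* Take $|E|=n-2$ and $T$ as above, and choose a point between each two consecutive elements of $\{0\}\cup E$. By closedness, these points remain inadmissible when $\chi_A$ is near $T(x-1)^n$. The matrices for which $T^{-1}\chi_A$ has $n$ simple real zeros, all sufficiently near $1$, form a nonempty open set. For these matrices all of $\{0\}\cup E$ is admissible. ∎

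## 3. Some exact probabilities

Write $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$. A *GOE matrix* has density proportional to $\exp(-\frac12\mathrm{tr}A^2)$. A *standard Wishart matrix* is $XX^T$, where $X$ is $n\times m$, $m\ge n$, with independent standard normal entries. The densities of their ordered eigenvalues are [5]
$$Z^{-1}\Delta(\lambda)\exp(-\tfrac12|\lambda|^2)\qquad\text{and}\qquad \text{const}\cdot\Delta(\lambda)\prod_i\lambda_i^{(m-n-1)/2}\exp(-\tfrac12\lambda_i)\quad(\lambda_i>0).$$
The map from ordered zeros to $(\sigma_1,\ldots,\sigma_n)$ is injective and has absolute Jacobian $\Delta(\lambda)$. So the respective densities of $\chi_A$ are
$$Z^{-1}\exp(\sigma_2-\tfrac12\sigma_1^2)\quad\text{on }\Omega,\tag{3.1}$$
$$\text{const}\cdot\sigma_n^{(m-n-1)/2}\exp(-\tfrac12\sigma_1)\quad\text{on }\Omega_+=\Omega\cap(0,\infty)^n.\tag{3.2}$$
By Lemma 1.1, $\alpha$ is admissible exactly when $\chi_A\in T\Omega$, where now $T=\mathrm{diag}(\delta_1,\ldots,\delta_n)$. We have $T\Omega\subseteq\Omega$ and
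$$\det T=\Pi_n(\alpha):=(1-\alpha)^{n(n-1)/2}\prod_{k=1}^{n-1}(1+k\alpha).$$

**Theorem 3.1.** *For a standard Wishart matrix with $m\ge n$ and every $\alpha\in J$,*
$$\mathbb P\big(\alpha\in\mathcal A(A)\big)=\Pi_n(\alpha)\,(\det G_\alpha)^{(m-n-1)/2}.$$
*Conditionally on this event, the ordered diagonal entries of $D$ have the same law as the ordered eigenvalues of the unconditioned Wishart matrix.*

*Proof.* Since the $\delta_k$ are positive, $T\Omega\cap\Omega_+=T\Omega_+$. Since $\delta_1=1$ and $\delta_n=\det G_\alpha$, a linear change of variables in (3.2) gives
$$\mathbb P(\chi_A\in TB)=\Pi_n(\alpha)(\det G_\alpha)^{(m-n-1)/2}\,\mathbb P(\chi_A\in B)$$
for each Borel set $B\subseteq\Omega_+$. Taking $B=\Omega_+$ proves the formula. The second assertion follows because $\chi_D=T^{-1}\chi_A$. ∎

Equivalently, this is the probability that the Gaussian matrix $X$ has an equiangular singular value decomposition $X=S\Sigma Q$, with $S\in\mathrm{EM}^n_\alpha$, $\Sigma$ diagonal and $QQ^T=I$.

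**Theorem 3.2.** *For a GOE matrix and every $\alpha\in J$,*
$$p_n(\alpha):=\mathbb P\big(\alpha\in\mathcal A(A)\big)=\frac{\Pi_n(\alpha)}{(1-\alpha^2)^{(n-1)(n+2)/4}\sqrt{1+(n-1)\alpha^2}}.$$
*If $n^{3/2}\alpha_n\to t\in\mathbb R$, then $p_n(\alpha_n)\to\exp(-t^2/6)$.*

*Proof.* Use (3.1) with $\delta_1=1$ and $\delta_2=1-\alpha^2$, and then return from coefficients to zeros. This gives
$$p_n(\alpha)=\frac{\Pi_n(\alpha)}Z\int_{d_1<\cdots<d_n}\Delta(d)\exp\Big(-\tfrac12\big[(1-\alpha^2)|d|^2+\alpha^2(e^Td)^2\big]\Big)\,\mathrm dd.$$
Write $d=z+ue/\sqrt n$ with $z\perp e$. The bracket becomes $(1-\alpha^2)|z|^2+(1+(n-1)\alpha^2)u^2$. The ordering and $\Delta$ depend only on $z$, and $\Delta$ is homogeneous of degree $\binom n2$. Rescaling $z$ and $u$ shows that the integral equals
$$Z\,(1-\alpha^2)^{-\frac12\left(n-1+\binom n2\right)}\big(1+(n-1)\alpha^2\big)^{-1/2},$$
which proves the formula.

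For $n|\alpha|\le\frac12$ we have $\log\delta_k=-\binom k2\alpha^2+O(k^3|\alpha|^3)$. Hence $\log p_n(\alpha)=-n^3\alpha^2/6+O(n^2\alpha^2+n^4|\alpha|^3)$, and the limit follows. ∎

The matrices for which $\alpha$ is admissible form a cone. So $p_n(\alpha)$ is also the proportion of the Frobenius unit sphere of symmetric matrices that they occupy.

**Example 3.3.** For $n=2$, admissibility means $|\lambda_1-\lambda_2|\ge|\alpha||\lambda_1+\lambda_2|$. This is a band of relative area $(1+\alpha^2)^{-1/2}=p_2(\alpha)$ on a two-dimensional sphere. For $n=10$ the formula gives $p_{10}(0.1)\approx0.368$, while the angle $\pi/3$ has probability $p_{10}(0.5)\approx1.5\times10^{-6}$. ◊

## 4. The admissible set of a Gaussian matrix

In this section $A$ is a GOE matrix and $n\ge3$. As $c$ moves away from zero, a pair of zeros of $(I+c\Theta)^{-1}\chi_A$ may leave the real line. We show that the polynomial is then unlikely ever to become real-rooted again.

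Give the polynomials of degree at most $n$ the norm $\|f\|^2=\int_{\mathbb R}f(y)^2\exp(-y^2)\,dy$, and use the induced operator norm. The orthonormal Hermite polynomials satisfy $xh_j=\sqrt{(j+1)/2}\,h_{j+1}+\sqrt{j/2}\,h_{j-1}$ and $h_j'=\sqrt{2j}\,h_{j-1}$. Hence
$$\Theta h_j=(n-j)h_j-\sqrt{j(j-1)}\,h_{j-2},\qquad\|\Theta\|\le2n,\qquad\|xf\|^2\le2n\|f\|^2\quad(\deg f<n).\tag{4.1}$$

For $r=(r_1\le\cdots\le r_{n-2})$ put
$$R(x)=\prod_i(x-r_i),\qquad d\mu(r)=2Z^{-1}\Delta(r)\exp(-\tfrac12|r|^2)\,dr.$$
Lemma 1 of [4], with $k=1$, states that
$$\int_{\mathbb R^{n-1}}R(y)^2\Delta(r)\exp(-y^2-\tfrac12|r|^2)\,dy\,dr=\frac14\int_{\mathbb R^n}\Delta(\lambda)\exp(-\tfrac12|\lambda|^2)\,d\lambda,$$
where the variables are unordered. The right side is $n!Z/4$, so
$$\int\|R\|^2\,d\mu=\binom n2.\tag{4.2}$$

Let $\tau_0(s),\ldots,\tau_n(s)$ be smooth positive functions on an interval, with
$$\tau_0=\tau_2=1,\qquad\tau_1\ge1.\tag{4.3}$$
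Define $T_sx^{n-k}=\tau_k(s)x^{n-k}$ and $L_s=T_s^{-1}\frac{d}{ds}T_s$. To a triple $(s,y,r)$ with $y\in\mathbb R$ associate
$$q(x)=(x-y)^2R(x),\qquad v=R(y)\,(L_sq)(y).$$
Call the triple a *crossing* of $A$ if $\chi_A=T_sq$. There is a crossing at $s$ whenever $T_s^{-1}\chi_A\in\partial\Omega$.

**Lemma 4.1.** *For each Borel set $B$ of triples,*
$$\mathbb P(A\text{ has a crossing in }B)\le\int_B\det T_s\,|v|\exp(-y^2)\,ds\,dy\,d\mu(r).\tag{4.4}$$
*Moreover, if $L_sx^{n-k}=f(k)x^{n-k}$ and $g(k)=f(k-1)-2f(k)+f(k+1)$ for $1\le k\le n-1$, then*
$$v=U(y)\,\big(g(\Theta)U\big)(y),\qquad U=xR.\tag{4.5}$$

*Proof.* The partial derivatives of the map $\Psi(s,y,r)=T_sq$ are the images under $T_s$ of
$$L_sq,\qquad-2(x-y)R,\qquad-q/(x-r_i)\quad(1\le i\le n-2).$$
These polynomials have degree less than $n$. Apply to them the $n$ functionals $\phi\mapsto\phi(y),\ \phi'(y),\ \phi(r_i)$. The resulting matrix is triangular, with absolute determinant $2|v|R(y)^2\Delta(r)^2$. In the monomial basis the functionals form a confluent Vandermonde matrix, with absolute determinant $R(y)^2\Delta(r)$. So the absolute Jacobian of $\Psi$ is $2\det T_s\,|v|\,\Delta(r)$, first where $R(y)\Delta(r)\neq0$ and then everywhere by continuity.

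By (3.1) and (4.3), the density of $\chi_A$ at $T_sq$ is at most
$$Z^{-1}\exp\big(\sigma_2(q)-\tfrac12\sigma_1(q)^2\big)=Z^{-1}\exp(-y^2-\tfrac12|r|^2).$$
By the area formula, the integral of the density over $\Psi(B)$ is at most the integral over $B$ of this bound times the absolute Jacobian. This is (4.4).

For (4.5), expand $q=x^2R-2yxR+y^2R$. If $R$ is a monomial, this gives $(L_sq)(y)=y\,(g(\Theta)(xR))(y)$. Both sides are linear in $R$, so the identity holds in general. Multiply it by $R(y)$. ∎

The main family that we use is
$$\tau_k(c)=\frac{1+ck}{(1+2c)^{k/2}}=\frac{\delta_k}{\delta_2^{k/2}},\qquad c>-\frac1n.\tag{4.6}$$
It satisfies (4.3). The denominator only rescales zeros, so $c$ is admissible exactly when $T_c^{-1}\chi_A\in\Omega$. Put
$$K_c=(I+c\Theta)^{-1},\qquad\kappa(c)=\det T_c=(1+2c)^{-n(n+1)/4}\det(I+c\Theta).$$
Theorem 3.2 gives $p_n(\alpha)\le\kappa(c)$. The norm of $K_c$ can be large, but the decay of $\kappa$ compensates for it.

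**Lemma 4.2.** *For all sufficiently large $n$ the following bounds hold.*

1. *If $-1/n<c\le1/n$, then $\kappa(c)\le3\exp(-n^3c^2/24)$ and $\kappa(c)\|K_c\|\le3(n+1)\exp(-n^3c^2/24)$.*
2. *If $c\ge1/n$, then $\kappa(c)\|K_c\|\le2(1+n^2c^2/64)^{-n/4}$.*

*Proof.* (1) By (4.1), $I+c\Theta=(I-N)W$, where
$$Wh_j=\big(1+c(n-j)\big)h_j,\qquad Nh_j=\frac{c\sqrt{j(j-1)}}{1+c(n-j)}\,h_{j-2}.$$
In this range $1+c(n-j)\ge|c|j$, so $\|N\|\le1$. Since $N^{n+1}=0$, we get $\|K_c\|\le(n+1)b$, where $b=\|W^{-1}\|=\max\{1,(1+cn)^{-1}\}$.

Let $\psi(u)=u-\log(1+u)=u^2\int_0^1\frac{t\,dt}{1+tu}$. Then $\psi(u)\ge u^2/4$ on $(-1,1]$, and $\psi(u)\le u^2$ for $u\ge-\frac12$. We have
$$\log\kappa(c)=-\sum_{k=1}^n\psi(ck)+\frac{n(n+1)}4\psi(2c),\qquad\log b\le1+\psi(cn).$$
Hence, for large $n$,
$$\log\big(b\kappa(c)\big)\le1-\frac{c^2}4\sum_{k<n}k^2+n(n+1)c^2\le1-\frac{n^3c^2}{24}.$$
Since $b\ge1$, both bounds follow.

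(2) Put $a=cn\ge1$ and $\eta=1+a+\frac23a^2$. By (4.1), the squared Frobenius norm of $I+c\Theta$ is
$$\sum_{j=0}^n\big[(1+cj)^2+c^2j(j-1)\big]\le(n+1)\eta.$$
The number $\det(I+c\Theta)\|K_c\|$ is the product of the $n$ largest of the $n+1$ singular values of $I+c\Theta$. By the arithmetic–geometric mean inequality it is at most $((n+1)\eta/n)^{n/2}\le2\eta^{n/2}$. Therefore
$$\kappa(c)\|K_c\|\le2\Big(\frac{\eta}{(1+2a/n)^{n/2}}\Big)^{n/2}.$$
Let $l=\lfloor n/2\rfloor$ and $\omega=(1-3/l)^3$. The binomial theorem and $a\ge1$ give
$$(1+2a/n)^{n/2}\ge(1+a/l)^l\ge\omega\Big(1+a+\frac{a^2}2+\frac{a^3}6+\frac{a^4}{24}\Big)\ge\omega\Big(\eta+\frac{a^4}{24}\Big)\ge\omega\eta\Big(1+\frac{a^2}{64}\Big).$$
The last step uses $\eta\le\frac83a^2$. For large $n$ we have $\omega\ge(65/64)^{-1/2}\ge(1+a^2/64)^{-1/2}$, and the bound follows. ∎

**Theorem 4.3.** *Let $A$ be an $n\times n$ GOE matrix, and put $\alpha_-=\inf\mathcal A(A)$ and $\alpha_+=\sup\mathcal A(A)$. There is an absolute constant $C$ such that the following hold.*

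1. *With probability at least $1-C/n$, we have $\mathcal A(A)=[\alpha_-,\alpha_+]$.*
2. *For all $0<\alpha<1$, we have $p_n(\alpha)\le\mathbb P(\alpha_+\ge\alpha)\le p_n(\alpha)+C/n$.*
3. *As $n\to\infty$, the pair $n^{3/2}(\alpha_-,\alpha_+)$ converges in law to $(-\xi,\xi)$, where $\mathbb P(\xi\ge t)=\exp(-t^2/6)$ for $t\ge0$.*

*Proof.* We may assume that $n$ is large. Steps 1–3 use the family (4.6).

*Step 1: a gap in $\mathcal A(A)$ forces a crossing with $cv>0$.* By (4.4), almost surely every crossing has $v\Delta(r)\ne0$. Assume this, and suppose that the admissible values of $c$ do not form an interval. They form a closed subset of $(-1/n,\infty)$ containing $0$. So some admissible $c_0\ne0$ is a limit of inadmissible values lying between $0$ and $c_0$.

Put $q_c=T_c^{-1}\chi_A$. Then $q_{c_0}\in\partial\Omega$, which gives a crossing $(c_0,y,r)$. The zero $y$ of $q_{c_0}$ is exactly double, and the other zeros are simple. Since $\frac d{dc}q_c=-L_cq_c$,
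$$R(y)\,q_c(y)=(c_0-c)v+o(|c-c_0|).$$
Suppose that $c_0v<0$. Fix a small $\varepsilon>0$, and let $c$ lie between $0$ and $c_0$, sufficiently close to $c_0$. Then $R(y)q_c(y)<0$, while $R(y)q_c(y\pm\varepsilon)>0$. So $q_c$ has two real zeros near $y$, and its other $n-2$ zeros remain real. All these $c$ would be admissible, a contradiction. Hence $c_0v>0$.

*Step 2: such crossings are rare for $|c|\le1/(6n)$.* Here $f(k)=\frac k{1+ck}-\frac k{1+2c}$. Taking second differences gives
$$g(\Theta)=-2cM,\qquad M=\prod_{i=-1}^{1}\big(I+c(\Theta+iI)\big)^{-1}.$$
By (4.1), $\|c(\Theta+iI)\|\le3n|c|\le\frac12$. So each factor of $M$ has norm at most $2$ and lies within $6n|c|$ of $I$. Thus $\|M-I\|\le42n|c|$.

By (4.5), $v=-2c\,U(y)(MU)(y)$. If $cv>0$, then $U(y)$ and $(MU)(y)$ have opposite signs, and therefore
$$|v|\le\tfrac12|c|\,\big((MU)(y)-U(y)\big)^2.$$
By (4.1), (4.2), (4.4) and Lemma 4.2(1), the probability of a crossing with $cv>0$ in this range is at most
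$$\int_{\mathbb R}3\exp(-n^3c^2/24)\cdot\tfrac12|c|\,(42nc)^2\cdot2n\binom n2\,dc=O(n^5\cdot n^{-6})=O(1/n).$$

*Step 3: all crossings are rare for $|c|\ge1/(6n)$.* We have $L_c=c^{-1}(I-K_c)-(1+2c)^{-1}\Theta$ and $q(y)=(\Theta q)(y)=0$. Therefore
$$v=-c^{-1}R(y)\Big[\big(K_c(x^2R)\big)(y)-2y\big(K_c(xR)\big)(y)+y^2(K_cR)(y)\Big].$$
The Cauchy–Schwarz inequality and (4.1) give
$$\int|v|\exp(-y^2)\,dy\le\frac{\|K_c\|}{|c|}\big(2\|R\|\,\|x^2R\|+2\|xR\|^2\big)\le48n^2\|K_c\|\,\|R\|^2.$$
So the probability of a crossing in this range is at most
$$24n^4\int_{c>-1/n,\ |c|\ge1/(6n)}\kappa(c)\|K_c\|\,dc,$$
which is exponentially small in $n$ by Lemma 4.2.

Thus $\mathcal A(A)$ is an interval with probability $1-O(1/n)$. Since $p_n\le\kappa$, the values $c=\pm1/(2n)$ are admissible only with exponentially small probability. Outside these events, $\mathcal A(A)$ is an interval that is closed in $J$ and stays away from the ends of $J$. This proves (1), and (2) follows at once.

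*Step 4: the two endpoints agree asymptotically.* Let $E_t$ be the event that $c=tn^{-3/2}$ is admissible. Fix $t>0$, put $c=tn^{-3/2}$, and apply Lemma 4.1 to the new family
$$\tilde\tau_k(s)=\tau_k(c)^{1-s}\,\tau_k(-c)^s,\qquad0\le s\le1.$$
It satisfies (4.3), and its determinant is at most $3$ by Lemma 4.2(1). If exactly one of $E_t$ and $E_{-t}$ occurs, then the path $\tilde T_s^{-1}\chi_A$ meets $\partial\Omega$, so there is a crossing.

Up to a term linear in $k$, we now have $f(k)=\log\frac{1-ck}{1+ck}$. Hence
$$g(\Theta)=\int_{-1}^1(1-|u|)\,f''(\Theta+uI)\,du,\qquad f''(z)=\frac{-4c^3z}{(1-c^2z^2)^2}.$$
We have $\|\Theta+uI\|\le3n$, and $3nc\le\frac12$ for large $n$. So $\|g(\Theta)\|\le22nc^3$. By (4.1), (4.2), (4.4) and (4.5),
$$\mathbb P(E_t\,\triangle\,E_{-t})\le3\cdot22nc^3\cdot2n\binom n2=O(n^{-1/2}).\tag{4.7}$$

Let $c_-$ and $c_+$ be the infimum and supremum of the admissible $c$, and fix $t,t'>0$. By (1) and (4.7), the four events
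$$\{n^{3/2}c_+\ge t,\ -n^{3/2}c_-\ge t'\},\qquad E_t\cap E_{-t'},\qquad E_t\cap E_{t'},\qquad E_{\max(t,t')}$$
differ from one another by events of probability $o(1)$. By Theorem 3.2, their probabilities tend to $\exp(-\max(t,t')^2/6)=\mathbb P(\xi\ge t,\ \xi\ge t')$. Hence $n^{3/2}(c_-,c_+)$ converges in law to $(-\xi,\xi)$. Since $\alpha=c/(1+c)$, this proves (3). ∎

## 5. Conclusion

The admissible set of a symmetric matrix can be disconnected, and it can consist of $0$ and $n-2$ arbitrarily prescribed values in $J$. For GOE and standard Wishart matrices, the probability that it contains a given value is an explicit product. For a large GOE matrix it is, with high probability, a nearly symmetric interval about $0$ of length of order $n^{-3/2}$. We have not determined whether more than $n-1$ components can occur, or whether Theorem 4.3 extends to non-Gaussian entries.
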